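\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tU}{\widetilde U}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\title[Sharp rate for unitary fusion coefficients]{The sharp rate of convergence for unitary fusion coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 42C05, 31A15}
\keywords{Fusion asymptotics, unitary ensembles, bulk universality, rate of convergence, Christoffel functions, quasianalytic classes}
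\begin{document}
\begin{abstract}
We consider unitary ensembles with a quadratically confining $C^4$ potential, unfolded by the equilibrium density at a point where that density is positive. We prove that the correlation kernel, the collision amplitude and the fusion coefficients through fourth order converge at rate $O(\log N/N)$, with no condition on the rest of the support. The logarithm cannot be removed. For every finite $k\ge4$ we construct a $C^k$ potential, Gaussian outside a remote interval, for which the kernel, the amplitude and the quadratic coefficient have errors of exact order $\log N/N$ along a subsequence. It follows that the universal fourth-order fusion expansion holds at collision scale $t_N\to0$ for all such potentials and points if and only if $Nt_N^2/\log N\to\infty$. We also show that the classical rate $O(1/N)$ holds for all quadratically confining potentials in a log-convex Denjoy--Carleman class exactly when the class is quasianalytic. In every other such class, no prescribed rate $o(\log N/N)$ is valid.
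\end{abstract}
\maketitle

\section{Introduction and main results}
When several eigenvalues of a random Hermitian matrix are brought together, their correlation function vanishes like a squared Vandermonde determinant. The Taylor coefficients of the remaining factor, called fusion coefficients, have limits that do not depend on the potential. Their speed of convergence decides how small a cluster the limiting expansion can describe at a given matrix size. We determine the best rate that is valid for general smooth potentials.

Call $U$ \emph{admissible} if $U\in C^4(\R)$ and $U(y)\ge c_0y^2-C_0$ for some $c_0,C_0>0$. The eigenvalue density is proportional to $\Delta(y)^2\prod_{j=1}^Ne^{-NU(y_j)}$, where $\Delta(y)=\prod_{i<j}(y_j-y_i)$. Let $K_N$ be its correlation kernel. The equilibrium measure $\mu_U$ has a continuous density $\varrho=\varrho_U$, and the \emph{bulk} is the open set $\{\varrho>0\}$. For a bulk point $E$ and a fixed $m\ge2$, set
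\[
 \ell_N=\frac1{2\pi N\varrho(E)},\qquad
 H_N(x)=\frac{\det[\ell_NK_N(E+\ell_Nx_i,E+\ell_Nx_j)]_{i,j=1}^m}{\Delta(x)^2},
\]
extended by continuity to $x\in\R^m$. The collision amplitude is $A_N=H_N(0)$. For a centered profile $b$, meaning $\sum_ib_i=0$, the fusion coefficients are defined by
\begin{equation}\label{eq:RN}
 R_N(t;b)=\frac{H_N(tb)}{A_N}=1-c_N(b)t^2+d_N(b)t^3+e_N(b)t^4+o_N(t^4).
\end{equation}
There is no linear term because $H_N$ is symmetric.

Define $H$ in the same way from the sine kernel $\sin((x-y)/2)/(\pi(x-y))$, and put $C_2^{(m)}=H(0)>0$ and $p_r(b)=\sum_ib_i^r$. Building on the correlation formula of Assiotis and Najnudel \cite{AN}, Fang \cite{Fang2,Fang4} computed the second- and fourth-order fusion coefficients of the $\mathsf{Sine}_\beta$ process. At $\beta=2$ they give
\begin{equation}\label{eq:limit}
 H(tb)/C_2^{(m)}=1-\kappa_2t^2+\kappa_4t^4+O(t^6),
\end{equation}
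where
\[
 \kappa_2=\frac{mp_2(b)}{2(4m^2-1)},\qquad
 \kappa_4=\frac{(2m^2-3)p_2(b)^2-mp_4(b)}{16(4m^2-1)(4m^2-9)}.
\]
By \cite[Theorem 7.2]{Fang4}, $(A_N,c_N,d_N,e_N)\to(C_2^{(m)},\kappa_2,0,\kappa_4)$ for every admissible $U$ and every bulk point. That theorem gives no rate, and \cite[Remark 7.3]{Fang4} leaves open the rates needed when $t\to0$ and $N\to\infty$ together. Our first result reduces these questions to the single number
\[
 \lambda_N=\lambda_N(E)=\frac{K_N(E,E)}{N\varrho(E)}
\]
and estimates it.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let $U$ be admissible and $m\ge2$. Uniformly for $E$ in compact subsets of the bulk, for bounded real $x,y$, and for bounded centered profiles $b$,
\begin{gather}
 \lambda_N=1+O(\log N/N),\label{eq:lambda}\\
 \ell_NK_N(E+\ell_Nx,E+\ell_Ny)=\frac{\sin(\lambda_N(x-y)/2)}{\pi(x-y)}+O(1/N),\label{eq:kernel}\\
 (A_N,c_N,d_N,e_N)=\bigl(C_2^{(m)}\lambda_N^{m^2},\ \kappa_2\lambda_N^2,\ 0,\ \kappa_4\lambda_N^4\bigr)+O(1/N).\label{eq:coefficients}
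\end{gather}
The remainder in \eqref{eq:RN} is $O(t^6+t^4/N)$ for $|t|\le1$.
\end{theorem}

For convex analytic potentials the error in \eqref{eq:lambda} is known to be $O(1/N)$. Our main result is that the logarithm does occur, even if the potential is exactly Gaussian near the point of observation.

\begin{theorem}[The logarithm is attained]\label{thm:sharp}
Let $k\ge4$ be an integer and let $\mathcal N\subset\mathbb N$ be infinite. There is $U\in C^k(\R)$, with $U(x)=x^2/2$ outside $[3,6]$ and $\varrho_U>0$ on $[-1,1]$, such that along an infinite subset of $\mathcal N$,
\[
 \frac N{\log N}\bigl(\lambda_N(E)-1\bigr)\longrightarrow\Theta(E)
 \qquad\text{uniformly for }E\in[-1,1].
\]
The function $\Theta$ is real analytic on $[-1,1]$ and $\Theta(0)\ne0$, so it has only finitely many zeros there. Along the same subset, for every $m\ge2$ and every centered $b$,
\[
 \frac N{\log N}\Bigl(\frac{A_N}{C_2^{(m)}}-1,\ c_N-\kappa_2,\ e_N-\kappa_4\Bigr)
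 \longrightarrow\Theta(E)\,(m^2,\ 2\kappa_2,\ 4\kappa_4).
\]
\end{theorem}

\begin{corollary}[Threshold for the joint limits]\label{cor:joint}
Fix $m\ge2$, a centered profile $b\ne0$, and nonzero real numbers $t_N\to0$. The following are equivalent.
\begin{enumerate}
\item $Nt_N^2/\log N\to\infty$.
\item $R_N(t_N;b)=1-\kappa_2t_N^2+\kappa_4t_N^4+o(t_N^4)$ for every admissible $U$ and every bulk point.
\item $H_N(t_Nb)/C_2^{(m)}=1-\kappa_2t_N^2+o(t_N^2)$ for every admissible $U$ and every bulk point.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:rate}, the expansion in (2) is equivalent to $c_N-\kappa_2-d_Nt_N=o(t_N^2)$, and the one in (3) to $A_N/C_2^{(m)}-1=o(t_N^2)$. Both left-hand sides are $O(\log N/N)$, so (1) implies (2) and (3). If (1) fails, then $t_N^2=O(\log N/N)$ on an infinite set $\mathcal N$. For the corresponding potential in Theorem~\ref{thm:sharp} and $E=0$, both left-hand sides have exact order $\log N/N$ on an infinite subset of $\mathcal N$.
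\end{proof}

No finite amount of smoothness therefore restores the rate $1/N$. The next theorem identifies the regularity that does. Let $M=(M_j)_{j\ge0}$ be a positive log-convex sequence with $M_0=1$. The Denjoy--Carleman class $C\{M\}$ consists of the smooth functions that satisfy $|f^{(j)}|\le CB^jM_j$ for all $j$ on each compact interval, with $B,C$ depending on $f$ and the interval. It is \emph{quasianalytic} if $\sum_jM_{j-1}/M_j=\infty$. The real analytic class is quasianalytic, while the Gevrey classes $M_j=(j!)^s$, $s>1$, are not.

\begin{theorem}[Quasianalytic dichotomy]\label{thm:DC}
Let $M$ be positive and log-convex, with $M_0=1$.
\begin{enumerate}
\item[(a)] If $C\{M\}$ is quasianalytic and $U\in C\{M\}$ is admissible, then $\lambda_N=1+O(1/N)$ locally uniformly in the bulk. Hence the kernel and the four quantities in \eqref{eq:coefficients} converge at rate $O(1/N)$.
\item[(b)] Otherwise, for every positive sequence $r_N=o(\log N/N)$ there is $U\in C\{M\}$, equal to $x^2/2$ outside $[3,6]$, such that $E=0$ is a bulk point and
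\[
 \limsup_{N\to\infty}|\lambda_N-1|/r_N=\infty.
\]
The same holds with $\lambda_N-1$ replaced by $A_N-C_2^{(m)}$, or by $c_N-\kappa_2$ for a centered $b\ne0$.
\end{enumerate}
\end{theorem}

Bulk universality for analytic potentials was proved in \cite{DKMVZ}. For convex analytic potentials, \cite[Theorems 1.5 and 1.8]{KSSV} give the error $O(1/N)$ and an oscillating density correction of that size. McLaughlin and Miller \cite{MM} treat potentials with two Lipschitz derivatives, assuming finitely many support intervals, regular edges and strict variational inequalities. Pastur and Shcherbina \cite{PS} and Levin and Lubinsky \cite{LL} prove universality without such global assumptions, and \cite[Theorem 7.2]{Fang4} rests on the latter work. For smooth normalized linear statistics, \cite[Theorem 2.2]{PS} gives the error $O(\sqrt{\log N/N})$. We know of no earlier determination of the optimal rate for general smooth potentials, even for the one-point density.

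The upper and lower bounds use different ideas. For the upper bound, the classical ladder equations \cite{Bauldry,BC,CI} express $K_N(E,E)$, up to a bounded error, through one smooth linear statistic. An argument of Erd\H os--Tur\'an type \cite{ET} then controls that statistic. For the lower bounds, we dig many narrow wells of depth comparable to $\log N/N$ in a remote region where the variational inequality is an equality. The equilibrium measure responds to the capacity of the wells, which is large, and its density at $E$ drops by order $\log N/N$. The Christoffel function responds to their length, which is small, and shows no matching drop. The first effect is the electrostatic screening of a Faraday cage; compare \cite{RT}.

\section{Equilibrium inputs and linear-statistic bounds}\label{sec:inputs}
Throughout, $N$ is large and constants may depend on $U$. We use the following facts from \cite[Proposition 2.1 and Theorem 2.3]{PS}; see also \cite[Theorems I.1.3 and I.3.3]{ST}.

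\begin{proposition}[Equilibrium inputs]\label{prop:inputs}
For admissible $U$, the measure $\mu=\mu_U$ has compact support $S_U$ and density
\begin{equation}\label{eq:Q}
 \varrho=\frac1\pi\sqrt{Q_+},\qquad
 Q(x)=\int f_x\dd\mu-\frac{U'(x)^2}4,\qquad
 f_x(t)=\frac{U'(x)-U'(t)}{x-t}.
\end{equation}
For a suitable constant $\gamma$, the continuous function $g_U(z)=2\int\log|z-t|\dd\mu(t)+\gamma$ satisfies
\begin{equation}\label{eq:EL}
 g_U\le U\ \text{ on }\R,\qquad g_U=U\ \text{ on }S_U.
\end{equation}
These two conditions characterize $\mu$ among compactly supported probability measures of finite energy.
\end{proposition}

Let $\phi_j$ be the orthonormal polynomials for $w=e^{-NU}$, with positive leading coefficients. For $1\le n\le N$, put
\[
 a_n=\int t\phi_n\phi_{n-1}w\dd t,\qquad
 P_n(z,\zeta)=\sum_{j<n}\phi_j(z)\phi_j(\zeta),\qquad
 K_n(x,y)=P_n(x,y)\sqrt{w(x)w(y)}.
\]
The weight is $e^{-NU}$ for every $n$.

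For a polynomial $p$ of degree at most $N$, expansion in Legendre polynomials gives $|p(t)|^2\le(N+1)^2(2|t|)^{2N}\int_{-1}^1|p|^2$ when $|t|\ge1$. Hence, for a sufficiently large fixed $\Lambda\ge6$,
\begin{equation}\label{eq:range}
 \int_{|t|>\Lambda}t^2|p|^2e^{-N(c_0t^2-C_0)}\dd t\le e^{-N}\int_{-1}^1|p|^2w\dd t.
\end{equation}
After increasing $\Lambda$, we have $\int t^2|p|^2w\le\Lambda^2\int|p|^2w$ for all such $p$. Thus $a_n\le\Lambda$, and the zeros of $\phi_n$ lie in $[-\Lambda,\Lambda]$. We also require that $S_U\subset(-\Lambda,\Lambda)$ and that $g_U(t)\le c_0t^2-C_0$ for $|t|\ge\Lambda$.

We may now modify $U$ outside $[-\Lambda,\Lambda]$ so that it equals $c_0t^2$ near infinity and keeps its lower bound. By \eqref{eq:EL}, this does not change $\mu$. By \eqref{eq:range}, it changes squared norms of polynomials of degree at most $N$ by a factor $1+O(e^{-N})$. Inverting the Gram matrix shows that $P_N(z,\zeta)$ changes by at most
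\begin{equation}\label{eq:truncation}
 Ce^{-N}P_N(z,\bar z)^{1/2}P_N(\zeta,\bar\zeta)^{1/2}.
\end{equation}
We therefore assume in this section and the next that $U''$, $U'''$ and $U''''$ are bounded. Then
\begin{equation}\label{eq:fx}
 f_x(t)=\int_0^1U''(x+s(t-x))\dd s
\end{equation}
is bounded in $C^2(\R^2)$.

The next lemma is a standard comparison between zeros and the one-point density; compare \cite{Simon}.

\begin{lemma}\label{lem:zeros}
Let $x_1,\ldots,x_n$ be the zeros of $\phi_n$, where $n\le N$. For $f\in C^2(\R)$ with $f''$ bounded,
\[
 \Bigl|\int f(t)K_n(t,t)\dd t-\sum_jf(x_j)\Bigr|\le\frac{\Lambda^2}2\|f''\|_\infty.
\]
\end{lemma}
\begin{proof}
By the Christoffel--Darboux formula, the polynomials $l_j=P_n(x_j,\cdot)/P_n(x_j,x_j)^{1/2}$ form an orthonormal basis in degree less than $n$, and $(t-x_j)l_j=\alpha_j\phi_n$ for constants $\alpha_j$. Since $\alpha_j=\int t\phi_nl_jw$, Parseval's identity gives $\sum_j\alpha_j^2=a_n^2$. The probability density $l_j^2w$ thus has mean $x_j$ and variance $\alpha_j^2$. Apply Taylor's formula at each $x_j$ and use $K_n(t,t)=\sum_jl_j(t)^2w(t)$.
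\end{proof}

Say that $\mu$ has \emph{finite type} if $S_U$ can be divided into finitely many intervals, on each of which $\varrho(t)\asymp|t-a|^p$ for some endpoint $a$ of that interval and some $p\ge0$.

\begin{proposition}[Linear statistics]\label{prop:linear}
For $f$ bounded in $C^2(\R)$,
\[
 \Bigl|\int f(t)K_N(t,t)\dd t-N\int f\dd\mu\Bigr|\le C\|f\|_{C^2}\log N.
\]
If $\mu$ has finite type, the factor $\log N$ may be omitted.
\end{proposition}
\begin{proof}
Let $\pi_N$ be the monic multiple of $\phi_N$, and put
\[
 V(z)=\int\log|z-t|\dd\mu(t),\qquad u=\log|\pi_N|-NV.
\]
Let $\sigma$ be the arcsine law on $[-\Lambda,\Lambda]$. Its potential is constant on that interval, so $\int u\dd\sigma=0$ and $\int|u|\dd\sigma=2\int u_+\dd\sigma$. For $j\ge1$ and $|t|\le\Lambda$, the Chebyshev polynomials satisfy
\[
 \int T_j(x/\Lambda)\log|x-t|\dd\sigma(x)=-T_j(t/\Lambda)/j.
\]
Consequently $|\sum_iT_j(x_i/\Lambda)-N\int T_j(t/\Lambda)\dd\mu|\le2j\int u_+\dd\sigma$. Write $f(\Lambda\cos\theta)=\sum_j\hat f_j\cos j\theta$. Parseval and Cauchy--Schwarz give $\sum_jj|\hat f_j|\le C\|f\|_{C^2}$. By Lemma~\ref{lem:zeros}, it remains to show that $\int u_+\dd\sigma$ is $O(\log N)$ in general and $O(1)$ for finite type.

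Suppose that a monic polynomial $p$ of degree $N$ satisfies $\log|p|\le NV+\Gamma$ on $[-\Lambda,\Lambda]$. The extremality of $\pi_N$, together with \eqref{eq:range} and \eqref{eq:EL}, gives
\begin{equation}\label{eq:widom}
 e^{N\gamma}\int\pi_N^2w\dd t\le2e^{N\gamma}\int_{-\Lambda}^\Lambda p^2w\dd t\le4\Lambda e^{2\Gamma}.
\end{equation}

\emph{The general case.} Let the zeros of $p$ be quantiles of $\mu$ at levels $j/N$, $1\le j\le N$, chosen in $S_U$. Their counting function differs from the distribution function of $N\mu$ by at most one. For $|x|\le\Lambda$, the function $t\mapsto\log\max\{|x-t|,1/N\}$ has variation $O(\log N)$ on $[-\Lambda,\Lambda]$. It majorizes $\log|x-t|$, and its $\mu$-integral is $V(x)+O(1/N)$ because $\varrho$ is bounded. So $\Gamma=C\log N$ is allowed.

For $x\in S_U$, the Legendre expansion on $[x,x+1/N]$ gives $\pi_N(x)^2\le CN^3\int_x^{x+1/N}\pi_N^2$. On this interval $w$ varies by a bounded factor. Therefore $e^{2u(x)}=e^{N\gamma}\pi_N(x)^2w(x)\le N^C$. Since $u$ is subharmonic on $\overline\C\setminus S_U$, the maximum principle yields $u\le C\log N$ everywhere.

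\emph{Finite type.} We use centers of mass, as in Totik's discretization \cite{Totik}. Divide each interval $I$ in the definition into $n=\lfloor N\mu(I)\rfloor$ cells $I_j$ of equal mass, numbered from the endpoint $a$. Let $\mu_j$ be the normalized restriction of $\mu$ to $I_j$, and let $t_j$ be its mean. With $\nu=1/(p+1)$, where $p$ is the exponent attached to $I$, the cell lengths satisfy $h_j\asymp j^{\nu-1}n^{-\nu}$, and $\mu_j$ has density at most $C/h_j$. For real $x$,
\[
 \log|x-t_j|-\int\log|x-t|\dd\mu_j(t)\le C\Bigl(\frac{h_j}{h_j+\dist(x,I_j)}\Bigr)^2.
\]
This follows from Taylor's formula when $\dist(x,I_j)\ge h_j$, and from the density bound otherwise. If $I_i$ is the cell nearest to $x$, the denominator is at least $c(1+|i-j|)\max\{i,j\}^{\nu-1}n^{-\nu}$. The fraction is thus $O(1/(1+|i-j|))$ for $j\ge i/2$, and $O(1/j)$ for $j<i/2$. The sum over $j$ is bounded.

The measure $N\mu|_I-\sum_j\mu_j$ has bounded density, and hence bounded potential on $[-\Lambda,\Lambda]$. Take all the $t_j$ as zeros, and put the $O(1)$ missing zeros at the origin. This gives $\Gamma=O(1)$, so \eqref{eq:widom} implies $\int_{S_U}e^{2u}\dd x\le C$. Finally, the balayage of $\sigma$ onto $S_U$ is the unweighted equilibrium measure $\sigma_S$ of $S_U$. Its density belongs to $L^{3/2}$, since $S_U$ is a finite union of intervals. Subharmonicity gives
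\[
 \int u_+\dd\sigma\le\int u_+\dd\sigma_S\le C\|u_+\|_{L^3(S_U)}\le C.\qedhere
\]
\end{proof}

\section{Finite ladder identities and the local density}\label{sec:ladder}
Write $u\wedge v=u_1v_2-u_2v_1=u^{\mathsf T}Jv$, where $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and let $\Pi=\operatorname{diag}(0,1)$. For $n\le N$ put
\[
 \Phi=\sqrt{a_n}\,(\phi_n,\phi_{n-1})^{\mathsf T},\qquad \psi=\psi^{(n)}=\Phi\sqrt w.
\]
Then
\begin{equation}\label{eq:CD}
 P_n(z,\zeta)=\frac{\Phi(z)\wedge\Phi(\zeta)}{z-\zeta},\qquad
 K_n(x,x)=\psi'(x)\wedge\psi(x),\qquad
 \int|\psi|^2\dd t\le2\Lambda.
\end{equation}
The following lemma is the ladder equation of \cite{Bauldry,BC,CI} together with its sum rule, for which see \cite{CIts}. We include a proof because we also need its complex form \eqref{eq:complex-ladder}.

\begin{lemma}[Ladder equation and sum rule]\label{lem:ladder}
Let $G(x)=\int f_x(t)\psi(t)\psi(t)^{\mathsf T}\dd t$ and $\A=U'(\Pi-\frac12I)+GJ$. The matrix $\A$ is traceless, $\psi'=N\A\psi$ on $\R$, and
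\[
 \det\A(x)=Q_n(x):=\frac1N\int f_x(t)K_n(t,t)\dd t-\frac{U'(x)^2}4.
\]
\end{lemma}
\begin{proof}
The reproducing property and an integration by parts give
\begin{equation}\label{eq:reproducing}
 \int P_n(z,t)\Phi(t)w\dd t=\Pi\Phi(z),\qquad
 N\int P_n(z,t)U'(t)\Phi(t)w\dd t=\Phi'(z).
\end{equation}
In the second identity, the term containing $\partial_tP_n$ vanishes by orthogonality. Thus, for any $v\in\C$ and nonreal $z$,
\begin{equation}\label{eq:complex-ladder}
 \Phi'(z)=N\Bigl(v\Pi+\int\frac{v-U'(t)}{z-t}\psi(t)\psi(t)^{\mathsf T}\dd t\,J\Bigr)\Phi(z).
\end{equation}
The same identity holds for real $z$ with $v=U'(z)$, and this is the differential equation. The trace vanishes because $G$ is symmetric.

For the determinant, start from
\[
 \det G=\frac12\iint f_x(s)f_x(t)(s-t)K_n(s,t)\,\psi(s)\wedge\psi(t)\dd s\dd t.
\]
Write $s-t=(s-x)-(t-x)$. The two parts contribute equally, so \eqref{eq:reproducing} gives
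\begin{align*}
 \det G&=\int f_x(t)\Bigl(\int(U'(s)-U'(x))K_n(t,s)\psi(s)\dd s\Bigr)\wedge\psi(t)\dd t\\
 &=\frac1N\int f_x(t)K_n(t,t)\dd t+U'(x)G_{12}.
\end{align*}
It remains to note that $\det\A=\det G-U'G_{12}-U'^2/4$.
\end{proof}

\begin{proposition}[Local density]\label{prop:density}
Let $I$ be a compact interval in the bulk. Uniformly for $x\in I$ and $N-\sqrt N\le n\le N$,
\begin{equation}\label{eq:density}
 K_n(x,x)=\frac N\pi\sqrt{Q_n(x)}+O(1),\qquad |\psi^{(n)}(x)|\le C,
\end{equation}
and $K_N(x,x)-K_n(x,x)\le C(1+N-n)$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:linear} and the boundedness of $f_x$ give
\begin{equation}\label{eq:Qrate}
 Q_N=Q+O(\log N/N),\qquad Q_n=Q_N+O((N-n)/N).
\end{equation}
Hence $\omega=\sqrt{Q_n}$ is bounded below on $I$. By \eqref{eq:fx} and \eqref{eq:CD}, $\A$ is bounded in $C^2(I)$. The quadratic form $v\mapsto\A v\wedge v$ has determinant $\omega^2$ and takes the positive value $K_n(x,x)/N$ at $\psi$. It is therefore uniformly positive definite. In particular, $\A_{12}\ge c$ and $|\psi|^2\le CK_n(x,x)/N$.

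Define a vector $\xi$ by
\[
 \xi_1=\sqrt{\omega/\A_{12}}\,\psi_1,\qquad
 \xi_2=\frac{\A_{11}\psi_1+\A_{12}\psi_2}{\sqrt{\omega\A_{12}}}.
\]
This change of variables has determinant one and is bounded in $C^2(I)$. Since $\A^2=-\omega^2I$, it gives
\[
 \xi'=(N\omega J+B)\xi,\qquad K_n(x,x)=N\omega|\xi|^2,
\]
with $B$ traceless and bounded in $C^1(I)$. Writing $\xi=r(\sin\vartheta,\cos\vartheta)$, we obtain
\[
 \vartheta'=N\omega+O(1),\qquad(\log r)'=b_1\cos2\vartheta+b_2\sin2\vartheta,
\]
where $b_1,b_2$ are bounded in $C^1(I)$. Now $\cos2\vartheta=(\sin2\vartheta)'/(2N\omega)+O(1/N)$, and similarly for $\sin2\vartheta$. One integration by parts shows that $r^2=r_0^2(1+O(1/N))$ on $I$, for some $r_0$ independent of $x$.

To find $r_0$, observe that the zeros of $\phi_n$ in $I$ are the points where $\vartheta\in\pi\mathbb Z$. Their number in any subinterval is $\frac N\pi\int\omega+O(1)$. Fix a nonnegative smooth $f\not\equiv0$ supported in $I$. Lemma~\ref{lem:zeros} yields
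\[
 Nr_0^2(1+O(1/N))\int f\omega\dd x=\frac N\pi\int f\omega\dd x+O(1).
\]
Thus $r_0^2=1/\pi+O(1/N)$, which proves \eqref{eq:density}. The last assertion follows from \eqref{eq:Qrate}.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We first work with the modified potential and take $n=N$. By \eqref{eq:density} and \eqref{eq:Q},
\begin{equation}\label{eq:lambdaQ}
 \lambda_N=\sqrt{Q_N(E)/Q(E)}+O(1/N).
\end{equation}
Together with \eqref{eq:Qrate}, this proves \eqref{eq:lambda}.

For $z=x+iy$, choose $v=U'(x)+iyU''(x)$ in \eqref{eq:complex-ladder}. Since $|U''(x)-f_x(t)|\le C|x-t|$,
\[
 \frac{v-U'(t)}{z-t}=f_x(t)+iy\,\frac{U''(x)-f_x(t)}{z-t}=f_E(t)+O(|z-E|)
\]
uniformly in $t$. Hence the entire function
\[
 \Psi(z)=\Phi(z)\exp\Bigl\{-\frac N2\bigl(U(E)+U'(E)(z-E)\bigr)\Bigr\}
\]
satisfies $|\Psi'-N\A(E)\Psi|\le C|\Psi|$ when $|z-E|=O(1/N)$. Gronwall's inequality and $|\psi(E)|\le C$ give
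\[
 \Psi(E+s/N)=e^{s\A(E)}\psi(E)+O(1/N)
\]
for bounded complex $s$. At the point $E$, \eqref{eq:density} gives
\[
 e^{s\A}\psi\wedge e^{s'\A}\psi=\frac{\sin\omega(s-s')}\omega\,\A\psi\wedge\psi
 =\frac{\sin\omega(s-s')}\pi+O(1/N).
\]
Also $N\ell_N\omega=\lambda_N/2+O(1/N)$. Therefore, locally uniformly on $\C^2$,
\begin{equation}\label{eq:complex-kernel}
 \mathcal K_N(z,\zeta):=\frac{\Psi(E+\ell_Nz)\wedge\Psi(E+\ell_N\zeta)}{z-\zeta}
 =\frac{\sin(\lambda_N(z-\zeta)/2)}{\pi(z-\zeta)}+O(1/N).
\end{equation}
The division is harmless because the error in the numerator is entire and vanishes on the diagonal. By \eqref{eq:truncation}, both \eqref{eq:lambda} and \eqref{eq:complex-kernel} persist for the original potential.

For real arguments,
\[
 \ell_NK_N(E+\ell_Nx,E+\ell_Ny)=e^{-(\delta_N(x)+\delta_N(y))/2}\mathcal K_N(x,y),
\]
where $\delta_N(x)=N[U(E+\ell_Nx)-U(E)-\ell_NxU'(E)]$ is $O(1/N)$ in $C^4$ on compact sets. This gives \eqref{eq:kernel}.

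We pass to collisions as in \cite{Fang4}. The quotient $\det[\mathcal K_N(z_i,\zeta_j)]/(\Delta(z)\Delta(\zeta))$ is entire. On a torus $|z_j|=|\zeta_j|=r+j$, $1\le j\le m$, its denominator has modulus at least one. The maximum principle and Cauchy's estimates therefore turn \eqref{eq:complex-kernel} into
\[
 H_N(x)=\lambda_N^{m^2}H(\lambda_Nx)+O(1/N)
 \quad\text{in $C^4$ on compact subsets of }\R^m.
\]
Now \eqref{eq:limit} and Taylor's formula give \eqref{eq:coefficients} and the remainder bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DC}(a)]
Log-convexity and $M_0=1$ imply $M_iM_j\le M_{i+j}$. By \eqref{eq:Q}, \eqref{eq:fx} and the Leibniz rule, the function $Q$ of the original potential satisfies $|Q^{(j)}|\le CB^jM_{j+2}$ on compact intervals. The shifted sequence is again quasianalytic. By the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{H}, a function in such a class with a zero of infinite order vanishes identically. Since $Q\not\equiv0$, it has finitely many zeros in $[-\Lambda,\Lambda]$, each of finite order. So $\mu$ has finite type.

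The modification in Section~\ref{sec:inputs} preserves $\mu$. Proposition~\ref{prop:linear} now gives $Q_N=Q+O(1/N)$, and \eqref{eq:lambdaQ} and \eqref{eq:truncation} complete the proof.
\end{proof}

\section{Flat sets, combs and comparison lemmas}\label{sec:comparison}
Let $\cU$ be the set of potentials $U(x)=x^2/2+W(x)$ with $W\in C^4(\R)$ supported in $[3,6]$. They need no modification at infinity. We indicate the potential by a superscript and study
\[
 D_N(U)=K_N^U(0,0)-N\varrho_U(0).
\]
Since $U(0)=0$, the extremal property of the Christoffel function reads
\begin{equation}\label{eq:christoffel}
 \frac1{K_N^U(0,0)}=\min\Bigl\{\int p^2e^{-NU}\dd t:\ \deg p<N,\ p(0)=1\Bigr\}.
\end{equation}

For $U,\tU\in\cU$, the difference $h=g_{\tU}-g_U$ is continuous on $\overline\C$, subharmonic off $S_U$ and superharmonic off $S_{\tU}$. The maximum principle and \eqref{eq:EL} give
\begin{equation}\label{eq:comparison}
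 \min_{S_{\tU}}(\tU-U)\le h\le\max_{S_U}(\tU-U).
\end{equation}
In particular, $\mu_U$ depends weakly continuously on $W$ in the uniform norm. By \eqref{eq:Q} and \eqref{eq:christoffel}, the restriction $\varrho_U|_{[-1,1]}$ and, for fixed $N$, the number $D_N(U)$ depend continuously on $W\in C^4$.

A \emph{flat set} for $U$ is a nonempty finite union $F\subset(3,6)$ of nondegenerate compact intervals such that
\[
 F\cap S_U=\varnothing,\qquad U=g_U\ \text{ on }F.
\]
The first lemma describes how the equilibrium measure reacts when the potential is lowered on a flat set, and how to make a new flat set afterwards.

\begin{lemma}[Equilibrium response]\label{lem:response}
Let $F$ be flat for $U\in\cU$. Suppose that $\tU\in\cU$ equals $U$ off $F$, that $\tU\ge U-d$, and that $\tU<U$ somewhere. Put $h=g_{\tU}-g_U$.
\begin{enumerate}
\item We have $-d\le h\le0$ on $\C$, and $h\le\tU-U$ on $F$.
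\item The new support satisfies $S_{\tU}\subset S_U\cup\{\tU<U\}$.
\item If $0$ is a bulk point for both potentials, then $\varrho_U(0)-\varrho_{\tU}(0)\ge-h(i)/(2\pi)$.
\item Let $\theta:\R\to[0,1]$ be smooth, with support in $F\setminus\supp(\tU-U)$, and put $U^*=\tU+\theta h$. Then $\theta h$ is smooth, $\mu_{U^*}=\mu_{\tU}$, and $U^*=g_{U^*}$ wherever $\theta=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from \eqref{eq:comparison} and from $g_U=U$ on $F$. In particular $h\not\equiv0$. The complement of $S_U$ is connected, so the strong maximum principle gives $h<0$ there. On $S_{\tU}$ we have $\tU-U\le h$, which proves (2).

For (3), note that $h(0)=0$ and that $h(iy)/y\to2\pi(\varrho_{\tU}(0)-\varrho_U(0))$ as $y\downarrow0$. Harnack's inequality in the upper half-plane gives $-h(iy)\ge-yh(i)$ for $0<y\le1$.

For (4), part (2) shows that $\supp\theta$ misses both supports, so $h$ is harmonic near it. On $\supp\theta$ we have $\tU=g_U$, and hence $U^*-g_{\tU}=-(1-\theta)h\ge0$. Thus $\mu_{\tU}$ satisfies \eqref{eq:EL} for $U^*$, with $g_{U^*}=g_{\tU}$.
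\end{proof}

The corresponding bound for the finite ensemble involves an ordinary integral over the set where the potential is lowered.

\begin{lemma}[Finite-particle response]\label{lem:finite}
Let $U,U^*\in\cU$, with $\varrho_U(0)>0$. Let $q$ be a real polynomial of degree at most $\sqrt N$, with $q(0)=1$ and $|q|\le1$ on $[-\Lambda,\Lambda]$. Put $n=N-\deg q$ and
\[
 \mathcal E=\int_3^6|\psi^{(n)}|^2\bigl(q^2e^{N(U-U^*)}-1\bigr)_+\dd t,
\]
where $\Lambda$ and $\psi^{(n)}$ belong to $U$. Then
\[
 K_N^{U^*}(0,0)\ge K_N^U(0,0)-C(1+\deg q+\mathcal E),
\]
with $C$ depending only on $U$.
\end{lemma}
\begin{proof}
Write $k_n=K_n^U(0,0)=\int K_n^U(t,0)^2\dd t$. By \eqref{eq:CD} and \eqref{eq:density}, $K_n^U(t,0)^2\le C|\psi^{(n)}(t)|^2$ on $[3,6]$. Use $p=qP_n^U(\cdot,0)/k_n$ in \eqref{eq:christoffel} for $U^*$. The two potentials agree on $[-1,1]$ and outside $[-\Lambda,\Lambda]$, so \eqref{eq:range} gives
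\[
 \frac1{K_N^{U^*}(0,0)}
 \le\frac{1+e^{-N}}{k_n^2}\int_{-\Lambda}^\Lambda K_n^U(t,0)^2q^2e^{N(U-U^*)}\dd t
 \le(1+e^{-N})\frac{k_n+C\mathcal E}{k_n^2}.
\]
Since $k_n=O(N)$, it follows that $K_N^{U^*}(0,0)\ge k_n-C\mathcal E-1$. Apply the last assertion of Proposition~\ref{prop:density}.
\end{proof}

For $\nu>0$, $0<\eps<1$ and $\tau\in\R$, define the \emph{comb}
\[
 \mathcal C(\nu,\eps,\tau)=\{t\in\R:|\sin(\nu t+\tau)|\le\eps\}.
\]
A fixed $t$ belongs to it for a proportion at most $\eps$ of the phases $\tau$. By \eqref{eq:CD} and Fubini's theorem, for any $\nu,\eps,n$ there is a phase with
\begin{equation}\label{eq:phase}
 \int_{\mathcal C(\nu,\eps,\tau)}|\psi^{(n)}|^2\dd t\le2\Lambda\eps.
\end{equation}
For potential theory, in contrast, the small parameter enters only through its logarithm.

\begin{lemma}[Screening]\label{lem:comb}
Planar Brownian motion started at $x\in\R$ reaches the circle $|z-x|=r$ without first meeting $\mathcal C(\nu,\eps,\tau)$ with probability at most $2\log(2/\eps)/(\nu r)$.
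\end{lemma}
\begin{proof}
Let $\mathcal G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\overline\C\setminus[-1,1]$, and put $\mathcal M(z)=\mathcal G(\sin(\nu z+\tau)/\eps)$. This function is continuous, harmonic off the comb, and at most $\log(2/\eps)$ on $\R$. Since $\mathcal G(\sin\zeta)=|\operatorname{Im}\zeta|$ and $\mathcal G$ is nondecreasing along rays from the origin, $\mathcal M(z)\ge\nu|\operatorname{Im}z|$. The function
\[
 \frac{\operatorname{Re}[(z-x)^2]}{r^2}+\frac{2\mathcal M(z)}{\nu r}
\]
is nonnegative on the comb. At $z=x+re^{i\vartheta}$ it is at least $\cos2\vartheta+2|\sin\vartheta|\ge1$. By optional stopping, the probability is at most its value at $x$.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}
\subsection{Finite smoothness}
For a flat set $F$, let $\eta(U,F)>0$ be the probability that Brownian motion started at $i$ meets $F$ before $S_U$. A coarse comb of wells creates the logarithmic error. A much finer comb then supplies a new flat set that screens the wells, so that the step can be repeated with the same constant.

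\begin{proposition}[One step in $C^k$]\label{prop:step}
Let $k\ge4$, let $U\in\cU$ have $\varrho_U(0)>0$, and let $F$ be flat, with $\eta(U,F)>\eta_0>0$. For every large $N$ there are $U^*\in\cU$ and a flat set $F^*$ for $U^*$ such that
\[
 \eta(U^*,F^*)>\eta_0,\qquad D_N(U^*)-D_N(U)\ge\frac{\eta_0}{40k}\log N.
\]
Moreover, $U^*-U$ is smooth and tends to zero in $C^k$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Let $X$ be the first point of $S_U\cup F$ met by Brownian motion started at $i$. Its law on $F$ is dominated by the harmonic measure of $\C\setminus F$, and so is absolutely continuous. Choose finite unions of compact intervals $F_0\subset\operatorname{int}F_1\subset F_1\subset\operatorname{int}F$ with $\mathbb P(X\in F_0)>\eta_0$. Fix smooth cutoffs $\chi,\varphi$ with values in $[0,1]$. We take $\chi=1$ on $F_1$, with support in $F$, and $\varphi=1$ on $[-1,1]$, with support in $[-2,2]$. Put
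\[
 \eps=N^{-1/(5k)},\qquad L=\log\frac1\eps,\qquad
 s_1(t)=\frac{\sin(\eps^{-1}t+\tau_1)}\eps,\qquad
 s_2(t)=\frac{\sin(\eps^{-3}t+\tau_2)}\eps.
\]
By \eqref{eq:phase}, the phases can be chosen so that
\begin{equation}\label{eq:small}
 \int_{\{|s_1|\le2\}\cup\{|s_2|\le2\}}|\psi^{(N)}|^2\dd t\le8\Lambda\eps.
\end{equation}
Apply Lemma~\ref{lem:response} with $d=L/N$ and
\[
 \tU=U-\frac LN\chi\,\varphi(s_1),\qquad
 \theta=\chi\,\varphi(s_2)\bigl(1-\varphi(s_1/3)\bigr),\qquad
 U^*=\tU+\theta h.
\]
This is allowed because $|s_1|\le2$ on $\supp(\tU-U)$, while $|s_1|\ge3$ on $\supp\theta$. After removal of any isolated points, the set
\[
 F^*=F_1\cap\{|s_1|\ge6\}\cap\{|s_2|\le1\}
\]
is flat for $U^*$.

\emph{Size of the perturbation.} For $j\ge1$ we have $|s_1^{(j)}|\le\eps^{-2j}$ and $|s_2^{(j)}|\le\eps^{-4j}$. By Lemma~\ref{lem:response}(2), $\supp\theta$ lies at distance at least $\eps^2$ from $S_U\cup S_{\tU}$. Interior estimates for harmonic functions give $|h^{(j)}|\le C_j\eps^{-2j}L/N$ on $\supp\theta$. Hence
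\[
 \|\tU-U\|_{C^k}+\|U^*-U\|_{C^k}\le C\eps^{-4k}L/N=CLN^{-1/5}\longrightarrow0.
\]
In particular, $0$ remains a bulk point.

\emph{The discrepancy.} On $F_1\cap\{|s_1|\le1\}$ we have $h=-L/N$. Fix $r>0$ such that the real $r$-neighborhood of $F_0$ lies in $F_1$. The function $h$ is nonpositive and subharmonic off $S_U$. Optional stopping and Lemma~\ref{lem:comb} give $h\le-(1-O(\eps L))L/N$ on $F_0$. Therefore $h(i)\le\mathbb Eh(X)\le-\eta_0L/N$ for large $N$. By Lemma~\ref{lem:response}(3) and (4),
\[
 N\varrho_U(0)-N\varrho_{U^*}(0)\ge\frac{\eta_0L}{2\pi}=\frac{\eta_0\log N}{10\pi k}.
\]
On the other hand, $0\le N(U-U^*)\le L$, and $U^*=U$ off the set in \eqref{eq:small}. Lemma~\ref{lem:finite} with $q=1$ therefore has $\mathcal E\le8\Lambda\eps e^L=8\Lambda$. Thus $K_N^{U^*}(0,0)\ge K_N^U(0,0)-C$. Since $10\pi<40$, the stated bound on $D_N$ follows.

\emph{The new flat set.} The set $F\cap\{|s_1|<7\}$ has length $O(\eps)$. So the event
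\[
 X\in F_0\cap\{|s_1|\ge7\}
\]
has probability $\mathbb P(X\in F_0)-o(1)$. On this event the path has not yet met $S_{U^*}$, which is contained in $S_U\cup(F\cap\{|s_1|\le2\})$. Moreover, the disk of radius $\eps^2$ about $X$ meets $\R$ only in $F_1\cap\{|s_1|\ge6\}$, and so it misses $S_{U^*}$. Apply the strong Markov property and Lemma~\ref{lem:comb} with $\nu=\eps^{-3}$ and radius $\eps^2$. With conditional probability $1-O(\eps L)$, the path meets $F^*$ before leaving the disk. Hence $\eta(U^*,F^*)>\eta_0$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $g$ be the function in \eqref{eq:EL} for the potential $x^2/2$, whose equilibrium measure is the semicircle law on $[-2,2]$. Choose a smooth $\chi_0:\R\to[0,1]$ supported in $(3,6)$ and equal to one on $[4,5]$, and put
\begin{equation}\label{eq:U0}
 U_0=(1-\chi_0)\frac{x^2}2+\chi_0g.
\end{equation}
By \eqref{eq:EL}, the equilibrium measure of $U_0$ is still the semicircle law, and $F^{(0)}=[4,5]$ is flat. Fix $0<\eta_0<\eta(U_0,F^{(0)})$. Choose $\delta_1>0$ so that every potential in $\cU$ within $C^k$ distance $2\delta_1$ of $U_0$ has positive density on $[-1,1]$.

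Suppose that $(U_{j-1},F^{(j-1)})$ and $\delta_j$ have been chosen. Take $N_j\in\mathcal N$, larger than the previous choices, such that Proposition~\ref{prop:step} gives a pair $(U^*,F^*)$ with $\|U^*-U_{j-1}\|_{C^k}\le\delta_j$. Let $(U_j,F^{(j)})$ be whichever of the old and new pairs has the larger value of $|D_{N_j}|$. Then
\[
 \eta(U_j,F^{(j)})>\eta_0,\qquad |D_{N_j}(U_j)|\ge\frac{\eta_0}{80k}\log N_j.
\]
By continuity, choose $0<\delta_{j+1}\le\delta_j/2$ such that a perturbation of $U_j$ in $\cU$ of norm at most $2\delta_{j+1}$ decreases $|D_{N_j}|$ by at most one half. The potentials converge in $C^k$ to some $U\in\cU$ with $\|U-U_j\|_{C^k}\le2\delta_{j+1}$. Hence $\varrho_U>0$ on $[-1,1]$, and
\begin{equation}\label{eq:bad}
 |D_{N_j}(U)|\ge\frac{\eta_0}{160k}\log N_j\qquad\text{for all }j.
\end{equation}

It remains to treat all $E\in[-1,1]$ together. With $W=U-x^2/2$, the functions
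\[
 \Xi_N(z)=\frac1{\log N}\int\frac{W'(t)}{t-z}\bigl(K_N(t,t)-N\varrho_U(t)\bigr)\dd t
\]
are holomorphic on $\C\setminus[3,6]$. They are locally uniformly bounded by Proposition~\ref{prop:linear}. Along a subsequence of $(N_j)$ they converge to a holomorphic function $\Xi$. For $E\in[-1,1]$ we have $f_E(t)=1+W'(t)/(t-E)$. So $Q$ is analytic there, and $Q_N-Q=\Xi_N\log N/N$. By \eqref{eq:lambdaQ}, the first limit in the theorem holds with $\Theta=\Xi/(2Q)$, and \eqref{eq:bad} gives $\Theta(0)\ne0$. The other limits follow from \eqref{eq:coefficients}.
\end{proof}

\subsection{Nonquasianalytic classes}
Assume now that $\sum_jM_{j-1}/M_j<\infty$, and put $\|f\|_M=\sup_j\|f^{(j)}\|_\infty/M_j$. The narrow cutoffs of Proposition~\ref{prop:step} may be too large in this norm. We replace them by one oscillation of frequency $O(\log N)$.

We first recall a classical construction \cite[Theorem 1.3.5]{H}. Convolve the indicator of an interval with the uniform densities on centered intervals of lengths $d_j=\min\{\delta,4M_{j-1}/M_j\}$, $j\ge1$. The resulting cutoff satisfies
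\[
 |\chi^{(j)}|\le\frac{2^j}{d_1\cdots d_j}\le C_\chi2^{-j}M_j.
\]
Its transition regions have length $\sum_jd_j$, which tends to zero with $\delta$. All cutoffs below are of this kind.

The sequence $M_{j-1}/M_j$ is monotone and summable, so it is $o(1/j)$. Thus $j!\le C_aa^jM_j$ for every $a>0$. If $f$ is harmonic in the complex $r$-neighborhood $\Omega_r$ of $\supp\chi$, Cauchy's estimates and the Leibniz rule now give
\begin{equation}\label{eq:DCnorm}
 \|\chi f\|_M\le C_{\chi,r}\sup_{\Omega_r}|f|.
\end{equation}

\begin{proposition}[One step in $C\{M\}$]\label{prop:DCstep}
Let $U\in\cU$ have $\varrho_U(0)>0$ and a flat set $F$. There is $c(U,F)>0$ with the following property. For every large $N$, some $U^*\in\cU$ has a flat set and satisfies
\[
 D_N(U^*)-D_N(U)\ge c(U,F)\log N.
\]
Moreover, $\|U^*-U\|_M\to0$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Fix $x_0\in\operatorname{int}F$. Take a cutoff $\chi$ supported in $F\setminus\{x_0\}$ and equal to one on an interval whose middle third is $I_0$. Put
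\[
 \eps=N^{-1/4},\qquad L=\log\frac1\eps,\qquad
 s(t)=\frac{\sin(BLt+\tau)}\eps,\qquad
 \tU=U+\frac LN\chi\,(s^2-1),
\]
where $B=12/|I_0|$. The phase $\tau$ will be chosen last, and the estimates before that choice are uniform in it. Taking $r=1/(2B)$ in \eqref{eq:DCnorm} gives
\[
 \|\tU-U\|_M\le CLN^{-1}\eps^{-2}e^L=CLN^{-1/4}\longrightarrow0.
\]

By Lemma~\ref{lem:response}, $-L/N\le h\le0$, and $h\le-3L/(4N)$ where $\chi=1$ and $|s|\le1/2$. For disks of radius $|I_0|$ centered on $I_0$, Lemma~\ref{lem:comb} bounds the probability of missing this set by $2\log(4/\eps)/(12L)\le1/3$. Hence $h\le-L/(2N)$ on $I_0$. The Poisson formula for $h(i)$ and Lemma~\ref{lem:response}(3) give
\begin{equation}\label{eq:DCdrop}
 N\varrho_U(0)-N\varrho_{\tU}(0)\ge c_1L,
\end{equation}
with $c_1>0$ depending only on $I_0$.

We restore a flat set near $x_0$, and use the polynomial in Lemma~\ref{lem:finite} to limit the effect of doing so. For an integer $d\ge\Lambda^2/x_0^2$, let
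\[
 q_0(t)=(1-t^2/x_0^2)(1-t^2/\Lambda^2)^d.
\]
Then $q_0(0)=1$, $q_0(x_0)=0$, and $|q_0(t)|\le\exp(t^2/x_0^2-dt^2/\Lambda^2)\le1$ on $[-\Lambda,\Lambda]$. With $C$ as in Lemma~\ref{lem:finite}, fix $\alpha>0$ such that $C\alpha\deg q_0\le c_1/2$, and put $q=q_0^{\lceil\alpha L\rceil}$. Choose a cutoff $\theta$, independent of $N$, that equals one near $x_0$ and has support in
\[
 (F\setminus\supp\chi)\cap\{|q_0|^{2\alpha}\le e^{-1}\}.
\]
Set $U^*=\tU+\theta h$. By Lemma~\ref{lem:response}(4), $\mu_{U^*}=\mu_{\tU}$, and an interval around $x_0$ is flat for $U^*$. The function $h$ is harmonic in a fixed neighborhood of $\supp\theta$, so $\|\theta h\|_M=O(L/N)$ by \eqref{eq:DCnorm}.

On $\supp\theta$ we have $q^2e^{N(U-U^*)}\le e^{-L}e^L=1$. Elsewhere, $U^*<U$ only on $\{|s|<1\}$, where $N(U-U^*)\le L$. Choose $\tau$ by \eqref{eq:phase} with $n=N-\deg q$. Then $\mathcal E\le2\Lambda\eps e^L=2\Lambda$, and Lemma~\ref{lem:finite} gives
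\[
 K_N^{U^*}(0,0)\ge K_N^U(0,0)-c_1L/2-O(1).
\]
Together with \eqref{eq:DCdrop}, this proves the proposition with $c(U,F)=c_1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DC}(b)]
Use a cutoff of the above kind in \eqref{eq:U0}, so that $U_0\in C\{M\}$ by \eqref{eq:DCnorm}. Repeat the iteration leading to \eqref{eq:bad}, with $\|\cdot\|_M$ and Proposition~\ref{prop:DCstep} in place of the $C^k$ norm and Proposition~\ref{prop:step}. The constant $c(U_{j-1},F^{(j-1)})$ is known before $N_j$ is chosen, and $1+Nr_N=o(\log N)$. We can therefore take $N_j$ so large that the limiting potential $U\in C\{M\}$ satisfies
\[
 |D_{N_j}(U)|\ge\tfrac14c(U_{j-1},F^{(j-1)})\log N_j\ge j(1+N_jr_{N_j}).
\]
Thus $|\lambda_N(0)-1|/(r_N+1/N)\to\infty$ along $(N_j)$. The statements about $A_N$ and $c_N$ follow from \eqref{eq:coefficients}.
\end{proof}

\section{The Gaussian check and the role of the unfolding}
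For $U(x)=x^2/2$ and $n=N$, one has $f_x=1$ and $a_N=1$. Lemma~\ref{lem:ladder} reduces to the Hermite ladder relations, with
\[
 \A(x)=\begin{pmatrix}-x/2&1\\-1&x/2\end{pmatrix},\qquad Q_N(x)=1-\frac{x^2}4=Q(x).
\]
Proposition~\ref{prop:density} gives $K_N(x,x)=N\sqrt{4-x^2}/(2\pi)+O(1)$ in the bulk. This agrees with \cite[Theorem 1.5]{KSSV}, where the bounded term is an explicit oscillation.

By Theorem~\ref{thm:rate}, the whole logarithmic error is a dilation by $\lambda_N$. If $\ell_N$ is replaced by $1/(2\pi K_N(E,E))$, then the kernel, the amplitude and the fusion coefficients through fourth order converge at rate $O(1/N)$ for every admissible potential. With that unfolding, both expansions in Corollary~\ref{cor:joint} hold whenever $t_N\to0$ and $Nt_N^2\to\infty$. Theorem~\ref{thm:sharp} shows that the equilibrium density does not always predict the local spacing to this accuracy.

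\section{Further questions}
Our lower bounds hold along subsequences. We do not know whether one $C^4$ potential can satisfy $|\lambda_N(E)-1|\ge c\log N/N$ for all large $N$.

For $C^\infty$ potentials, Theorem~\ref{thm:DC}(b) excludes every prescribed rate $o(\log N/N)$. It leaves open whether each individual $C^\infty$ potential satisfies $\lambda_N-1=o(\log N/N)$. The constant obtained in \eqref{eq:bad} is proportional to $1/k$.

Both halves of the argument use $\beta=2$, through the ladder equation and the extremal formula \eqref{eq:christoffel}. We make no assertion about other values of $\beta$.

\end{document}
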